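# Separation of convex polyhedral sets and linear programming with independent parameters: universality and ∃ℝ-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When parameters fill one column of the constraint matrix, the values for which two convex polyhedral sets are strongly separable can be described by linear inequalities. We allow parameters anywhere in the data, each in a single coefficient, and prove that the set of such values is then universal. Up to a product with a half-space, it can be homeomorphic to any bounded set given by finitely many strict polynomial inequalities with rational coefficients. Testing whether it is nonempty is complete for the existential theory of the reals, ∃ℝ.

We obtain the same completeness for five questions of interval linear programming. Three ask whether some realization has an optimal solution, a finite optimal value worse than a given bound, or a duality gap. Two concern programs in equality form and ask whether some realization is unbounded or has a prescribed optimal basis. For instance, it is ∃ℝ-complete to decide whether a linear program can be given an optimal solution by changing each coefficient by at most one percent. The worst finite optimal value of a rational interval program can be any real algebraic number. In contrast, the separation problem is NP-complete when the parameters lie in a fixed number of rows and columns.

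**Keywords:** *separating hyperplane, parameters, solution set, interval linear programming, existential theory of the reals.*

## 1 Introduction

We use the notion of separability from Hladík's paper [10].

**Definition 1.** Two convex sets in $\mathbb R^n$ are *strongly separable* if both have nonempty interior and they lie in opposite closed half-spaces of some hyperplane.

We study pairs of convex polyhedral sets

$$\mathcal M_1=\{x\mid Ax\le b\},\qquad \mathcal M_2=\{x\mid Cx\le d\},\tag{1}$$

and linear programs which maximize $c^Tx$ subject to constraints in one of the forms

$$\text{(A)}\ \ Ax=b,\ x\ge0,\qquad \text{(B)}\ \ Ax\le b,\qquad \text{(C)}\ \ Ax\le b,\ x\ge 0 .$$

The *data matrix* is $\begin{pmatrix}A&b\\ C&d\end{pmatrix}$ for a pair of sets and $\begin{pmatrix}A&b\\ c^T&0\end{pmatrix}$ for a program.

**Definition 2.** In a *family with independent parameters*, every entry of the data matrix is a rational number or a parameter, and no parameter occurs twice. Each parameter ranges over $\mathbb R$ or over a closed interval with rational endpoints. A choice of their values is a *realization*.

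The *solution set* of a family (1) consists of the parameter values for which $\mathcal M_1,\mathcal M_2$ are strongly separable. A family of programs with bounded ranges is an *interval program*. A family has *relative tolerance* $\varepsilon$ if every entry ranges over an interval $[\alpha-\varepsilon|\alpha|,\alpha+\varepsilon|\alpha|]$, where $\alpha\in\mathbb Q$ depends on the entry.

The three forms are not interchangeable, since splitting an equation would duplicate its parameters. However, form (C) can be rewritten as (B) and, with slack variables, as (A). Both conversions are compatible with a relative tolerance $\varepsilon<1$.

We ask whether there is a realization in which

- **(Q0)** the sets (1) are strongly separable;
- **(Q1)** the program has an optimal solution;
- **(Q2)** the optimal value is finite and smaller than a given rational number;
- **(Q3)** a given basis of a program in form (A) is optimal, that is, nonsingular and both primal and dual feasible;
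- **(Q4)** there is a duality gap, that is, the program and its dual are both infeasible;
- **(Q5)** the program is unbounded.

For parameters filling one column, [10] describes the solution set as a Boolean combination of polyhedral cones. Parameters which may repeat are known to behave much worse. Alefeld, Kreinovich and Mayer [2] obtained arbitrary semialgebraic shapes from linear equations with dependent coefficients, and the complexity of programs with one scalar parameter shared by the matrix entries is studied in [5].

Independence usually restores linearity. Feasibility of some realization reduces to finitely many linear systems indexed by sign vectors [6], and so does optimality of a given point [18]. Such a reduction places the problem in NP. The survey [12] asks for characterizations of (Q1), (Q3), (Q4), (Q5) and of the set of optimal values. Special cases, sufficient conditions and NP-hardness results for these questions and for interval separation appear in [7, 8, 11, 13, 16]. To our knowledge, their exact complexity has remained open.

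Recall that ∃ℝ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. It contains NP. Our results are as follows.

1. Solution sets satisfy a universality theorem in the spirit of Mnëv [15] (Theorem 4).
2. Questions (Q0)–(Q3) are ∃ℝ-complete for every fixed rational relative tolerance in $(0,1)$. For (Q1) and (Q2) this holds in all three forms (Theorem 5).
3. The worst finite optimal value of an interval program can be any real algebraic number (Theorem 6).
4. The sets of realizations in (Q1), (Q4) and (Q5) are universal for form (A) (Theorem 7). Question (Q4) is ∃ℝ-complete in all three forms, and (Q5) in form (A) (Theorem 8).
5. If the parameters lie in a fixed number of rows and columns, then (Q0) is NP-complete, and (Q1), (Q2), (Q4), (Q5) belong to NP (Theorem 9).

Thus the problems in items 2 and 4 have no reduction of the above kind unless NP = ∃ℝ. The common reason is that each question requires two certificates for the same realization. We use one certificate to force relations between the parameters and the other to multiply them.

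Inequalities between vectors or matrices are understood entrywise. We write $\mathbf 1$ for the vector of ones, $A_{\cdot,j}$ for the $j$-th column of $A$, $\operatorname{diag}(a)$ for the diagonal matrix with diagonal $a$, and $\rho(N)$ for the spectral radius of $N$.

## 2 Some known results

**Theorem 1.** *For a finite list of polynomials of degree at most two with integer coefficients, each of the following questions is ∃ℝ-complete.*

*(i) Are they all positive at some point of $(0,1)^n$?*

*(ii) Are they all nonnegative at some point of $[0,1]^n$?*

Part (i) contains the realizability problem for simple order types of planar point sets [15, 20] (see also [14]), because a point set can be shrunk into the unit square. After halving the variables, part (ii) contains the problem ETR-INV of [1], whose constraints are $x=1$, $x+y=z$, $xy=1$ with variables in $[\frac12,2]$.

**Theorem 2** ([19]). *Existential sentences over $\mathbb R$ with a fixed number of variables, rational coefficients and exponents written in unary can be decided in polynomial time.*

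**Theorem 3** (Perron–Frobenius, see [3]). *Let $N\ge0$ be a square matrix. Then $\rho(N)$ is an eigenvalue with a nonnegative eigenvector, and any eigenvalue with a positive eigenvector equals $\rho(N)$. The spectral radius is continuous and nondecreasing in the entries of $N$. If $\rho(N)<1$, then $(I-N)^{-1}\ge0$.*

The upper bounds follow from the Farkas lemma. We record the certificates for use in Section 5.

**Assertion 1.** *Questions (Q0)–(Q5) belong to ∃ℝ.*

*Proof.* The sets (1) are strongly separable if and only if there are $x^1,x^2$, $\zeta>0$ and $u,v\ge0$ such that

$$\begin{gathered}Ax^1\le b,\quad Ax^1+\zeta A_{\cdot,j}\le b,\quad Cx^2\le d,\quad Cx^2+\zeta C_{\cdot,j}\le d\quad\forall j,\\ u^TA+v^TC=0,\quad u^Tb+v^Td\le0,\quad (u^TA)_j=\pm1\ \text{ for some } j.\end{gathered}\tag{2}$$

The first line says that both sets contain a full-dimensional simplex. The second describes a separating hyperplane with normal $A^Tu$; compare [10, Theorem 2].

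In form (A), primal feasibility, dual feasibility, primal infeasibility and dual infeasibility are equivalent, respectively, to solvability of

$$Ax=b,\ x\ge0;\qquad y^TA\ge c^T;\qquad y^TA\ge0,\ y^Tb=-1;\qquad Ax=0,\ x\ge0,\ c^Tx=1.\tag{3}$$

The other forms are analogous. Each of (Q1), (Q4), (Q5) asks that two of these systems be solvable together. For (Q2) with bound $t$, add $y^Tb+\zeta\le t$ and $\zeta>0$ to the first two systems. For (Q3), take the entries of the inverse basis matrix as unknowns. □

## 3 Solution set

Let $f_1,\dots,f_s$, $s\ge1$, be polynomials with rational coefficients and of degree at most $r$, where $r\ge2$. Put

$$\mathcal S=\{\xi\in(0,1)^n\mid f_j(\xi)>0\ \ \forall j\}.$$

Every bounded set given by finitely many strict rational polynomial inequalities has this form after an affine change of coordinates. We first express $\mathcal S$ by a spectral radius.

**Lemma 1.** *There are a rational $m\times m$ matrix $W\ge0$, functions $\ell_1,\dots,\ell_m$, each equal to some $\xi_k$ or $1-\xi_k$, and nonzero forms $P_1,\dots,P_s$ of degree $r$ with nonnegative coefficients such that*

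$$\rho(W\operatorname{diag}(a))^r=\max_jP_j(a)\quad\forall a\ge0,\qquad\quad P_j(\ell(\xi))<1\iff f_j(\xi)>0.\tag{4}$$

*For $r=2$ they can be computed in polynomial time, with every row sum of $W$ equal to $1$ or lying in $[3,5]$.*

*Proof.* Consider one polynomial $f$. Let $\kappa$ be $1$ plus four times the sum of the absolute values of its coefficients. To every nonconstant monomial of $\kappa-f$ with a negative coefficient, apply

$$-\xi_{k_1}\cdots\xi_{k_t}=-1+\sum_{i=1}^t\xi_{k_1}\cdots\xi_{k_{i-1}}(1-\xi_{k_i}).$$

The constant term stays positive. Multiply products having fewer than $r$ factors by powers of $\xi_1+(1-\xi_1)$. This gives

$$1-f/\kappa=\sum_\mu c_\mu\,\ell_{\mu,1}\cdots\ell_{\mu,r},\qquad c_\mu>0,$$

with factors of the required kind.

Index rows and columns by the pairs $(\mu,t)$. Put $W_{(\mu,t+1),(\mu,t)}=1$ for $t<r$ and $W_{(\mu',1),(\mu,r)}=c_\mu$ for all $\mu,\mu'$. All other entries are zero. Let $P(a)=\sum_\mu c_\mu a_{\mu,1}\cdots a_{\mu,r}$. For $a>0$ and $\lambda=P(a)^{1/r}$, the positive vector

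$$z_{\mu,t}=\lambda^{1-t}a_{\mu,1}\cdots a_{\mu,t-1}$$

satisfies $W\operatorname{diag}(a)z=\lambda z$. Hence the spectral radius is $\lambda$, and by continuity this holds for all $a\ge0$.

For $r=2$, the row sums are $1$ and $\sum_\mu c_\mu=4\bigl(1-f(\frac12\mathbf 1)/\kappa\bigr)\in[3,5]$. For several polynomials, take the block diagonal matrix formed by these blocks. □

The next lemma gives a polyhedral set for which boundedness of one coordinate tests a spectral radius, while nonemptiness tests linear inequalities at a single point.

**Lemma 2.** *Let*

$$\mathcal M=\{(v,h)\mid v\le Nv+b,\ \ h\le w^Tv+\sigma,\ \ Gv+\eta h\ge g\},\tag{5}$$

*where $h$ is a scalar, $N\ge0$, $w>0$, $\eta\ge0$, $G+\eta w^T\ge0$, and $(G\ \eta)$ has no zero row.*

*(i) If $\rho(N)\ge1$, then $\mathcal M$ is empty or $h$ is unbounded above on $\mathcal M$.*

*(ii) Let $\rho(N)<1$, and define the apex by $v^*=(I-N)^{-1}b$, $h^*=w^Tv^*+\sigma$. Then $\mathcal M\neq\emptyset$ if and only if $Gv^*+\eta h^*\ge g$, and in that case $\max_{\mathcal M}h=h^*$. The interior of $\mathcal M$ is nonempty if and only if $Gv^*+\eta h^*>g$.*

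*Proof.* (i) By Theorem 3 there is a nonzero $z\ge0$ with $Nz\ge z$. Adding a positive multiple of $(z,w^Tz)$ preserves all inequalities in (5), and $w^Tz>0$.

(ii) Let $(v,h)\in\mathcal M$. Since $(I-N)^{-1}\ge0$, we have $v\le v^*$. Therefore $h\le h^*$ and

$$g\le Gv+\eta h\le(G+\eta w^T)v+\eta\sigma\le Gv^*+\eta h^*.$$

So the apex belongs to $\mathcal M$ whenever $\mathcal M\ne\emptyset$. At an interior point the first inequality of this chain is strict.

Conversely, suppose that $Gv^*+\eta h^*>g$. Near the apex, $\mathcal M$ is then defined by the first two groups of inequalities in (5). Their matrix is nonsingular, so $\mathcal M$ has interior points. □

Fix a rational $\omega\ge1$ and take $W,\ell$ from Lemma 1. The variables are $v=(x,p,q)\in\mathbb R^{n+2m}$ and $h\in\mathbb R$. The parameters are $\delta=(\gamma,\beta,a,\sigma)\in\mathbb R^{n+2m+1}$. Let $\mathcal M_1(\delta)$ be described by

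$$x\le\gamma,\qquad p\le Wq+\beta,\qquad q\le\operatorname{diag}(a)p,\qquad h\le\omega\mathbf 1^Tv+\sigma,\tag{6}$$

$$v\ge0,\quad h\ge0,\quad h-x_k\ge0,\quad h-p_i\ge0,\quad h+q_i-\ell_i(x)\ge1\qquad\forall i,k.\tag{7}$$

Let $\mathcal M_2=\{(v,h)\mid h\ge1\}$. The parameters are independent, and each inequality contains at most one of them.

For $a\ge0$, the system (6), (7) satisfies the assumptions of Lemma 2 with $Nv=(0,Wq,\operatorname{diag}(a)p)$. Indeed, the negative coefficients in (7) equal $-1$ and occur only in rows where $h$ has coefficient $1$. Note that $\rho(N)^2=\rho(W\operatorname{diag}(a))$.

**Theorem 4.** *The solution set for $\mathcal M_1(\delta),\mathcal M_2$ is homeomorphic to $\mathcal S\times\mathbb R^{2m}\times[0,1)$. The first component of the homeomorphism is the coordinate projection $\delta\mapsto\gamma$.*

*Proof.* The sets are strongly separable if and only if $\mathcal M_1(\delta)$ has interior points and $h\le1$ on $\mathcal M_1(\delta)$. At an interior point $p,q>0$, which forces $a>0$. By Lemma 2, the solution set is therefore given by the following conditions: $a>0$, $\rho(W\operatorname{diag}(a))<1$, $h^*\le1$, and the apex satisfies (7) strictly.

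The apex is determined by

$$x^*=\gamma,\quad (I-W\operatorname{diag}(a))p^*=\beta,\quad q^*=\operatorname{diag}(a)p^*,\quad h^*=\omega\mathbf 1^Tv^*+\sigma.$$

Thus we may use $p^*,h^*$ as coordinates in place of $\beta,\sigma$. Besides $a>0$ and $\rho(W\operatorname{diag}(a))<1$, the conditions read

$$\gamma\in(0,1)^n,\qquad \ell_i(\gamma)/a_i<p_i^*<1\quad\forall i,\qquad h_0<h^*\le1,\tag{8}$$

where $h_0$ is the largest of the numbers $\gamma_k$, $p^*_i$ and $1+\ell_i(\gamma)-a_ip_i^*$. The first two conditions in (8) imply $h_0<1$. Rescaling the intervals for $p_i^*$ and $h^*$ gives a homeomorphism of the solution set onto $\mathcal Y\times(0,1)^m\times[0,1)$, where

$$\mathcal Y=\{(\gamma,a)\mid\gamma\in(0,1)^n,\ a>\ell(\gamma),\ \max_jP_j(a)<1\}.$$

Write $a=\ell(\gamma)+ty$ with $t>0$, $y>0$, $\mathbf 1^Ty=1$. The function $\max_jP_j(\ell(\gamma)+ty)$ is continuous, and it increases strictly to infinity with $t$. By (4), its value at $t=0$ is below $1$ exactly when $\gamma\in\mathcal S$. In that case it reaches $1$ at a unique $t_0(\gamma,y)>0$, which depends continuously on $(\gamma,y)$.

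Hence $(\gamma,a)\mapsto(\gamma,y,t/t_0)$ maps $\mathcal Y$ homeomorphically onto the product of $\mathcal S$, an open $(m-1)$-simplex and $(0,1)$. □

For $r=2$ the construction takes polynomial time. By Theorem 1(i) and Assertion 1, question (Q0) is thus ∃ℝ-complete for parameters ranging over $\mathbb R$, even if $\mathcal M_2$ is a fixed half-space.

**Example 1.** Let $\mathcal S$ be given by $\xi_1<\frac12$ and $\xi_{k+1}<\xi_k^2$ for $k<n$. The family has size polynomial in $n$, and its solution set is nonempty. Every point of it satisfies $0<\gamma_n<2^{-2^{n-1}}$. So every rational realization with strongly separable sets needs exponentially many digits.

## 4 Interval linear programs

### 4.1 Relative tolerances

The system (6), (7) mixes exact coefficients with free parameters. Its monotonicity allows us to give all coefficients the same relative tolerance.

**Theorem 5.** *Fix a rational $\varepsilon\in(0,1)$. For families with relative tolerance $\varepsilon$, questions (Q0) and (Q3) are ∃ℝ-complete. So are (Q1) and (Q2) in each of the forms (A), (B), (C).*

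*Proof.* Take an instance of Theorem 1(i). Substitute $(10/\varepsilon)(\xi_k-\frac12)$ for $\xi_k$, and add the inequalities $\frac12<\xi_k<\frac12+\frac\varepsilon{10}$ to the list. The resulting set $\mathcal S$ is nonempty exactly when the instance is solvable. Put $\Lambda=(1+\varepsilon)/(1-\varepsilon)$, and form (6), (7) with $r=2$ and $\omega=\Lambda^2$.

*The intervals.* Centre the intervals for $\delta$ at

$$\bar\gamma=\tfrac12\mathbf 1,\qquad\bar\beta=\mathbf 1-\tfrac12W\mathbf 1,\qquad\bar a=\tfrac12\mathbf 1,\qquad\bar\sigma=1-\tfrac12\omega(n+3m).$$

We have $|\bar\beta_i|\ge\frac12$ by Lemma 1, and $|\bar\sigma|\ge\frac12\omega(n+m)$.

Any nonzero rational number can be made either endpoint of an interval of relative tolerance $\varepsilon$. Such an interval contains numbers of one sign, differing by a factor of at most $\Lambda$. We choose the remaining intervals as follows.

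- In (6), the coefficients $1$ on the left are upper endpoints. The nonzero entries of $W$ and the coefficients $\omega$ are lower endpoints.
- In (7), written as $Gv+\eta h\ge g$, the nonzero entries of $G$ and $\eta$ are upper endpoints. Those of $g$ are lower endpoints.

Denote a realization by $\mathcal M$. Divide each inequality coming from (6) by its left coefficient. We obtain a system (5) with $Nv=(0,\widetilde Wq,\operatorname{diag}(\tilde a)p)$, where $\widetilde W\ge W$, $\tilde a>0$ and $w\ge\Lambda^2\mathbf 1$. A negative entry of the realized $G$ is at least $-\Lambda$, and in its row the realized $\eta$ is at least $1/\Lambda$. Therefore Lemma 2 applies to every realization. Moreover, the points of $\mathcal M$ are nonnegative, so they satisfy the original inequalities (7).

*Claim 1. If $\rho(N)<1$ and $\mathcal M$ contains a point with $h\le1$, then $\mathcal S\ne\emptyset$.*

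At such a point, (7) gives $x\in[0,1]^n$ and $p\le\mathbf 1$. Hence

$$\tilde a_i\ge\tilde a_ip_i\ge q_i\ge\ell_i(x)\ge0.$$

It follows that $\rho(W\operatorname{diag}(\ell(x)))\le\rho(\widetilde W\operatorname{diag}(\tilde a))<1$. By (4), all $f_j(x)$ are positive, so $x\in\mathcal S$.

*Claim 2. If $\mathcal S\neq\emptyset$, then some realization has interior points, $\rho(N)<1$ and $\max_{\mathcal M}h<1$.*

Keep the original fixed coefficients and take $\xi\in\mathcal S$. In (8), put $\gamma=\xi$, let $a$ decrease to $\ell(\xi)$, and choose $h^*<1$. Then $p^*\to\mathbf 1$ and $h^*\to1$, so $\delta$ tends to

$$\bigl(\xi,\ \ \mathbf 1-W\ell(\xi),\ \ \ell(\xi),\ \ 1-\omega(\mathbf 1^T\xi+m+\mathbf 1^T\ell(\xi))\bigr).$$

The entries of these four parts differ from their centres by less than $\frac\varepsilon{10}$, $\frac\varepsilon2$, $\frac\varepsilon{10}$ and $\frac\varepsilon{10}\omega(n+m)$, respectively. The limit is thus interior to the chosen intervals, which proves the claim.

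*The reductions.* Let $c_1\in[1,\Lambda]$ and $c_0\in[1/\Lambda,1]$, with a new parameter at each occurrence.

- For (Q0), take $\mathcal M$ and the half-space $c_1h\ge c_0$.
- For (Q2), maximize $c_1h$ on $\mathcal M$ and use the bound $1$.
- For (Q1), multiply all constant terms in the description of $\mathcal M$ by a new variable $x_0$. Add the constraint $x_0\ge1$, with tolerance $\varepsilon$, and maximize $c_1h-c_0x_0$. By scaling, this program has an optimal solution exactly when $\mathcal M\ne\emptyset$ and $c_1h\le c_0$ on $\mathcal M$.

In each case a positive answer yields a nonempty $\mathcal M$ on which $h\le1$. Lemma 2(i) and Claim 1 then give $\mathcal S\neq\emptyset$. The converse follows from Claim 2 with $c_0=c_1=1$. The programs are in form (C), and they convert to (A) and (B).

For (Q3), maximize $c_1h$ on $\mathcal M$ with the additional constraint $c_1h\le c_0$. Introduce slack variables, and let the basis consist of all variables except the slacks of (6). If this basis is optimal, primal feasibility gives a point of $\mathcal M$ with $h\le1$. Dual feasibility says that $h$ is bounded above subject to the realized inequalities (6) alone. So $\rho(N)<1$ by Lemma 2(i), and Claim 1 applies.

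Conversely, in the realization from Claim 2 the basis is nonsingular, and its basic solution is the apex. The apex is feasible and maximizes $h$ subject to (6), so the basis is optimal. □

### 4.2 The worst finite optimal value

The *worst finite optimal value* of an interval program is the infimum of the finite optimal values of its realizations; compare [13].

**Theorem 6.** *Every real algebraic number is the worst finite optimal value of an interval program with rational data, in any of the forms (A), (B), (C).*

*Proof.* Let $\vartheta$ be the number. A variable fixed at $1$ can add a rational constant to the objective, so assume $\vartheta>0$.

Let $H$ be the $m\times m$ companion matrix of the minimal polynomial of $\vartheta$. The spectral projector $\Pi$ of the simple eigenvalue $\vartheta$ has rank one, so it is similar to $\frac1m\mathbf 1\mathbf 1^T$. Applying a close rational approximation of this similarity to $H$, we may assume $\Pi>0$.

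As $\kappa$ decreases to $\vartheta$, the matrix $(\kappa-\vartheta)H(\kappa I-H)^{-1}$ tends to $\vartheta\Pi$. Hence $W=H(\kappa I-H)^{-1}$ is positive for some rational $\kappa>\vartheta$. The columns of $\Pi$ are positive eigenvectors of $W$, so $\rho(W)=\vartheta/(\kappa-\vartheta)$.

Maximize $h$ subject to $p,q,h\ge0$ and

$$p\le Wq+\beta,\quad q\le\operatorname{diag}(a)p,\quad h\le\mathbf 1^T(p+q)+\sigma,\quad h-p_i\ge0,\quad h+q_i\ge\kappa\quad\forall i,$$

with parameters $\beta$, $\sigma$ and $a\ge0$. By Lemma 2, a finite optimum is attained at the apex and requires $\rho(W\operatorname{diag}(a))<1$. If $h^*<\kappa$, then $0<\kappa-h^*\le q_i^*=a_ip_i^*\le a_ih^*$. Therefore

$$\frac{\vartheta}{\kappa-\vartheta}\cdot\frac{\kappa-h^*}{h^*}\le\rho(W\operatorname{diag}(a))<1,$$

which gives $h^*>\vartheta$. So every finite optimal value exceeds $\vartheta$.

For $t\in(\vartheta,\kappa)$, put $a_i=(\kappa-t)/t$, $\beta=t\mathbf 1-(\kappa-t)W\mathbf 1$ and $\sigma=t-m\kappa$. The spectral radius is below $1$, and the apex $p=t\mathbf 1$, $q=(\kappa-t)\mathbf 1$, $h=t$ is feasible. Thus $t$ is an optimal value. These parameter values are bounded, so we can enclose them in rational intervals with $a\ge0$. □

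In particular, no formula built from the optimal values of finitely many rational linear programs by minima, maxima and arithmetic operations can give this value in general.

### 4.3 Optimal solutions, unboundedness and duality gap

Equations allow us to force independent parameters to be exactly equal.

**Example 2.** Let $a_1,a_2,a_3\in[0,1]$. Maximize $x_0$ subject to $x\ge0$ and

$$\begin{gathered}x_1=a_1x_0,\qquad x_1+x_2=a_2x_3,\qquad x_1+\tfrac12=a_3x_4,\\ x_3=x_0+1,\qquad x_4=x_0+x_2,\qquad x_2+x_5=1.\end{gathered}$$

Along an improving half-line, $x_2$ is constant and $x_0,x_3,x_4$ grow at the same rate. This forces $a_1=a_2=a_3$. The equations then give $x_2=a_1$ and $a_1^2=\frac12$. So exactly one realization is unbounded, and it is irrational.

For the general statement, take finitely many rational polynomials $f_{st}$ of degree at most $r$, and put

$$\mathcal T=\bigcup_s\ \{\xi\in[0,1]^n\mid f_{st}(\xi)\ge0\ \ \forall t\}.$$

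If real coefficients are admitted, every closed semialgebraic subset of the cube has this form [4, Theorem 2.7.2]. The construction below then works with real data.

**Theorem 7.** *There are interval programs* (I) *and* (II) *in form (A) with the following properties. All parameters range over $[0,1]$ and lie in distinct rows and distinct columns of the constraint matrix.*

*(i) The set of realizations of* (I) *with an optimal solution is affinely isomorphic to $[0,1]^n\setminus\mathcal T$. The set of all their optimal solutions is affinely isomorphic to $\{t(1,\xi)\mid t\ge1,\ \xi\in[0,1]^n\setminus\mathcal T\}$.*

*(ii) The set of unbounded realizations of* (II) *is affinely isomorphic to $\mathcal T$.*

*(iii) The set of realizations of* (II) *with a duality gap is affinely isomorphic to $[0,1]^n\setminus\mathcal T$.*

*For fixed $r$, both programs can be constructed in polynomial time.*

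*Proof.* We first allow repeated parameters. Write $f_{st}=\sum_\alpha f_{st\alpha}\xi^\alpha$. Introduce nonnegative variables $\pi_{s,\alpha}$ for $|\alpha|\le r$ and nonnegative variables $\pi'_{st}$, with the equations

$$\pi'_{st}=\sum_\alpha f_{st\alpha}\pi_{s,\alpha},\qquad\quad\pi_{s,\alpha}=\xi_k\,\pi_{s,\alpha-e_k}\quad(\alpha\neq0).$$

Here $k$ is the first index with $\alpha_k>0$, and $e_k$ is the $k$-th unit vector. Collect all variables in one vector $\pi$, and write the system as

$$\pi\ge0,\qquad E\pi=0,\qquad\pi_{j(i)}=\xi_{k(i)}\pi_{l(i)}\quad\forall i.$$

Denote its solution cone by $\mathcal K(\xi)$. The equations say that $\pi_{s,\alpha}=\pi_{s,0}\,\xi^\alpha$ and $\pi'_{st}=\pi_{s,0}f_{st}(\xi)$. Hence, for $\xi\in[0,1]^n$,

$$\mathcal K(\xi)\ne\{0\}\iff\xi\in\mathcal T.\tag{9}$$

Now take independent parameters $\gamma_k,a_i\in[0,1]$. Consider the following homogeneous system in nonnegative variables $x_0,x,p,p',\pi$:

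$$\begin{gathered}E\pi=0,\qquad p'_k=x_0,\qquad x_k=\gamma_kp'_k\quad\forall k,\\ p_i=x_0+\pi_{l(i)},\qquad x_{k(i)}+\pi_{j(i)}=a_ip_i\quad\forall i.\end{gathered}\tag{10}$$

After eliminating $x,p,p'$, the last equations become

$$\pi_{j(i)}-a_i\pi_{l(i)}=(a_i-\gamma_{k(i)})\,x_0.$$

Call a realization *tied* if $a_i=\gamma_{k(i)}$ for all $i$. The tied realizations form an affine copy of $[0,1]^n$ with coordinate $\gamma$. The system (10) has a solution with $x_0>0$ and $\pi=0$ if and only if the realization is tied. In a tied realization, its solutions correspond to the pairs $x_0\ge0$, $\pi\in\mathcal K(\gamma)$.

Program (I) maximizes $\mathbf 1^T\pi$ subject to (10) and $x_0\ge1$, the latter written with a slack variable. Any feasible point with $\pi\neq0$ can be scaled up and makes the program unbounded. So an optimal solution exists exactly when the program is feasible and all feasible points have $\pi=0$. This means that the realization is tied and $\mathcal K(\gamma)=\{0\}$. The optimal solutions are then given by $x_0\ge1$ and $x=x_0\gamma$, and their other coordinates are fixed affine functions of $x_0$. With (9), this proves (i).

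Program (II) maximizes $x_0$ subject to (10) and $\mathbf 1^T\pi=1$. By (3), its dual is infeasible exactly when (10) has a solution with $x_0>0$ and $\pi=0$, that is, in the tied realizations. A tied realization is primal feasible exactly when $\mathcal K(\gamma)\neq\{0\}$. Now (9) gives (ii) and (iii). □

**Theorem 8.** *For interval programs, question (Q5) is ∃ℝ-complete in form (A), and question (Q4) is ∃ℝ-complete in each of the forms (A), (B), (C).*

*Proof.* For (Q5), combine Theorems 1(ii) and 7(ii). For (Q4) in form (A), take an instance $f_1,\dots,f_s$ of Theorem 1(i) and put $\mathcal T=\bigcup_j\{\xi\in[0,1]^n\mid -f_j(\xi)\ge0\}$. By continuity, the instance is solvable exactly when $\mathcal T\neq[0,1]^n$. So Theorem 7(iii) applies.

For form (C), and hence (B), split each equation of (II) into two inequalities with independent parameters. The original realizations are still available. It remains to show that a duality gap in the split program implies $\mathcal T\ne[0,1]^n$.

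Dual infeasibility gives a solution of the split system (10) with $x_0=1$ and $\pi=0$. Denote its part $x$ by $\xi$. All $p_i$ and $p'_k$ equal $1$ there. So $\xi_k$ is at least the copy of $\gamma_k$ in the lower bound and at most the copy in the upper bound. The same holds for $\xi_{k(i)}$ and the copies of $a_i$. In particular, $\xi\in[0,1]^n$.

Since $p,p'\ge0$, every feasible point of the tied realization with $\gamma=\xi$ is feasible for the split realization. The split realization is infeasible, so $\mathcal K(\xi)=\{0\}$ and $\xi\notin\mathcal T$. □

**Remark 1.** For interval programs in forms (B) and (C), question (Q5) belongs to NP. The tail of an improving half-line lies in one orthant. On that orthant, a single realization made of interval endpoints has both the largest feasible set and the largest objective.

## 5 Special cases

We say that the parameters are *covered by $k$ lines* if they lie in a union of $k$ rows and columns of the data matrix. Parameters in one column, in one row, or in the right-hand side give $k=1$. We show that the NP upper bound holds for every fixed $k$.

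The next lemma combines two known ideas: guessing a face, as Vavasis [21] does for quadratic programming, and using the multipliers of a few quadratic equations as variables, as Grigoriev and Pasechnik [9] do.

**Lemma 3.** *Fix $k$. Solvability of systems*

$$E(\theta)z=e(\theta),\quad z\ge0,\quad Q_1(\theta,z)=\dots=Q_k(\theta,z)=0,\quad\theta_1>0\tag{11}$$

*belongs to NP. Here $\theta\in\mathbb R^k$, the length of $z$ is arbitrary, the entries of $E,e$ are polynomials in $\theta$, and each polynomial $Q_j$ has degree at most two in $z$. Coefficients are rational, and exponents are written in unary.*

*Proof.* Fix $\theta$ for which (11) is solvable. We show how to remove one quadratic equation.

Let $\mathcal P=\{z\ge0\mid Ez=e\}$. Choose $\tau>0$ such that $g^Tz$, with $g=(1,\tau,\tau^2,\dots)$, is nonconstant on every face of $\mathcal P$ of positive dimension. This excludes only finitely many $\tau$. Since $g>0$, the function $g^Tz$ attains a minimum $t$ over the solutions of (11), say at $z^*$.

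Let $J$ be the support of $z^*$, and let

$$\mathcal L=\{z\mid Ez=e,\ z_i=0\ \ \forall i\notin J\}.$$

This is the affine hull of a face of $\mathcal P$, and its points near $z^*$ lie in $\mathcal P$. By the Lagrange multiplier rule, there is $(\lambda_0,\lambda)\neq0$ such that

$$\Phi(z)=\lambda_0g^Tz+\sum_j\lambda_jQ_j(z)$$

is stationary on $\mathcal L$ at $z^*$. If $\dim\mathcal L>0$, then $\lambda\neq0$ by the choice of $g$. If $\dim\mathcal L=0$, we may take any $\lambda\ne0$.

Add variables $\nu^+,\nu^-\ge0$ and the linear equations

$$z_i=0\quad\forall i\notin J,\qquad g^Tz=t,\qquad\nabla_J\Phi(z)=E_J^T(\nu^+-\nu^-),$$

where $E_J$ consists of the columns indexed by $J$. The enlarged system has a solution with $z=z^*$. Every solution of its linear part is a stationary point of $\Phi$ on $\mathcal L$. A quadratic function has the same value at all its stationary points, so $\Phi(z)=\lambda_0t$ there. Thus $\sum_j\lambda_jQ_j(z)=0$, and one quadratic equation has become redundant.

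Drop that equation and regard $\tau,t,\lambda_0,\lambda$ as further components of $\theta$. After $k$ such steps we have a linear system in nonnegative variables. It has polynomial size and depends polynomially on at most $k+k(k+3)$ real numbers. For suitable values of these numbers it is solvable, and all its solutions project to solutions of (11). In particular, this holds for some basic solution.

The certificate consists of the sets $J$, the indices of the dropped equations, and the rows and columns of a nonsingular submatrix giving that basic solution. The verifier expresses the basic solution as a rational function of $\theta$ by Cramer's rule. The determinants can be found by interpolation in polynomial time, because the number of variables is fixed.

The verifier then tests whether, for some $\theta$, the denominator is nonzero and the resulting point satisfies the original system (11). By Theorem 2 this takes polynomial time. It accepts only solvable systems, and every solvable system has an accepted certificate. □

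**Theorem 9.** *Fix $k\ge1$, and consider families whose parameters are covered by $k$ lines. Then (Q0) is NP-complete, and (Q1), (Q2), (Q4), (Q5) belong to NP in all three forms.*

*Proof.* Use the systems from the proof of Assertion 1, guessing the index and the sign in (2). Their only nonlinear terms come from multiplying the data matrix by $\zeta$ and by at most four unknown vectors. Put $\theta_1=\zeta$.

For a vector multiplying from the right, include in $\theta$ its components belonging to the covering columns. For each covering row, introduce a new variable equal to the corresponding component of the product. This costs one quadratic equation. For fixed $\theta$, every other component of the product is linear in the parameters and the remaining unknowns. Treat vectors multiplying from the left symmetrically.

After adding slacks and splitting free variables, we obtain a system (11) with at most $4k+1$ components of $\theta$ and at most $4k$ quadratic equations. Lemma 3 gives membership in NP.

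For hardness of (Q0) we use the maximum cut problem, as is customary for interval data since [17]. Take a graph on $n$ vertices and an integer $\kappa>0$. In variables $x\in\mathbb R^n$, $t$, and $y_e$ for the edges $e=ij$, let

$$\begin{aligned}\mathcal M_1:&\quad -t\le x_i\le t,\quad \delta_it\le x_i\le\delta_i't\quad\forall i,\\ \mathcal M_2:&\quad \pm(x_i-x_j)\le y_e\quad\forall e=ij,\qquad\textstyle\sum_ey_e\le2\kappa t.\end{aligned}$$

The parameters $\delta_i,\delta'_i$ lie in the column of $t$. Put $\varphi(x)=\sum_{ij}|x_i-x_j|$, with the sum over the edges.

A strongly separable realization exists exactly when $\varphi\ge2\kappa$ on some nonempty open box in $[-1,1]^n$. By continuity and homogeneity of $\varphi$, this is equivalent to $\max_{[-1,1]^n}\varphi>2\kappa$. The maximum is twice the size of a maximum cut. □

## 6 Conclusion

The linear description of the solution set in [10] depends on where the parameters are placed, and independence alone cannot preserve it. With independent parameters in many rows and columns, solution sets reproduce arbitrary bounded systems of strict polynomial inequalities, and the separation problem is ∃ℝ-complete. The same complexity holds for five basic questions of interval linear programming, with the basis and unboundedness questions taken in equality form. For separation, existence of an optimal solution, the bound on the optimal value and optimality of a basis, it persists under an arbitrarily small uniform relative tolerance. When a fixed number of lines covers the parameters, separation is NP-complete.

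Example 2 shows that unboundedness may occur only for irrational realizations. We do not know whether the same can happen for the existence of an optimal solution.
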